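\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newtheorem{defin}{\sc Definition}[section]
\newtheorem{definition}[defin]{\sc Definition}
\newtheorem{theorem}[defin]{\sc Theorem}
\newtheorem{lemma}[defin]{\sc Lemma}
\newtheorem{proposition}[defin]{\sc Proposition}
\newtheorem{remark}[defin]{\sc Remark}
\newtheorem{example}[defin]{\sc Example}

\newcommand{\val}{\mathrm{val}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Folk Theorem under Almost Complete Information on the Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The folk theorem assumes that the players' patience is common knowledge. Does it survive if patience is only very likely? We prove that it does for $n$-player repeated games with perfect monitoring and public randomization, provided that the finite stage game has a full-dimensional payoff set, a Nash equilibrium on which all players can strictly improve, and a strictly dominated action for each player. Fix $K\ge1$ and a feasible payoff $v$ strictly above the pure minmax levels. Consider any finite belief space with a common prior in which each player knows his own discount factor $\lambda_i$ and, with probability $1-\epsilon$, all the numbers $1-\lambda_i$ lie in $[\Delta,K\Delta]$. If $\Delta$ is small, there is an exact sequential equilibrium in which play settles on $v$ after a bounded number of stages, with probability at least $1-c\epsilon$. The constants depend neither on the belief space nor on $\Delta$, and the remaining types may be arbitrarily impatient. Examples show that the result fails without the possibility of improving on the Nash equilibrium, without the bound $K$, or for ex post equilibria.
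\end{abstract}

\tableofcontents

\section{Introduction}

By the folk theorem of Fudenberg and Maskin (1986), under a dimension condition, sufficiently patient players can sustain every feasible and strictly individually rational payoff. The theorem takes the discount factors to be common knowledge. Here we ask what remains of it when a player may be impatient with small probability, and the players hold arbitrary private information about this possibility.

Maor (2010) and Maor and Solan (2015) studied incomplete information on the discount factors in general belief spaces. They characterized the equilibria in which each type either plays a grim-trigger strategy or repeats a one-shot equilibrium action, and they asked whether these equilibria approach the complete information ones when information is almost complete. In general they do not: there are almost complete information structures in which no such profile with cooperation is even an approximate equilibrium (Maor, 2010, Section 8.2). This leaves the question of what can be sustained when all strategies are allowed.

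There are two obstacles. The first is contagion: a player who suspects that his opponent is impatient changes his behavior, so does a player who suspects this suspicion, and so on. The second concerns punishments that are harsher than a one-shot equilibrium. If only impatient types deviate, then a deviation reveals impatience, however small its prior probability. An impatient player cannot be expected to reward those who punish him, so they may refuse to punish. A patient player then gains by pretending to be impatient.

We show that both obstacles can be overcome (Theorem \ref{main}). We assume perfect monitoring, public randomization, and three properties of the stage game: its payoff set has full dimension, some feasible payoff is better for everybody than some Nash equilibrium, and each player has a strictly dominated action. Suppose that, under a common prior on a finite belief space, with probability $1-\epsilon$ all the numbers $1-\lambda_i$ lie between a small $\Delta$ and $K\Delta$. Then every feasible payoff strictly above the pure minmax levels is reached, in bounded time and in an exact sequential equilibrium, with probability $1-O(\epsilon)$. No further assumption is made on beliefs of any order, and the estimate is uniform as $\Delta$ tends to $0$.

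In the equilibrium, each player proves that he is patient by playing his dominated action and then waiting.\footnote{Signaling by a wasteful action is a familiar idea; see, e.g., Ben-Porath and Dekel (1992). Maor and Solan (2015, Example 5.4) observe that an initial signaling period can produce cooperation where grim-trigger strategies cannot.} The difficulty is to obtain this proof from a player who would rather be thought impatient. We do so with a finite ladder of offers that differ little from one another, an idea reminiscent of Abreu and Matsushima (1992). The ladder is built so that a patient player who conforms has a guaranteed payoff against patient opponents, whatever they come to believe. The payoff from not conforming is bounded only on average, over the types that do not conform. With a common prior this is enough to show that such types are rare.

The closest robustness theorem is that of Chassang and Takahashi (2011). They extend the approach of Kajii and Morris (1997) to repeated games and prove a folk theorem for payoff shocks that are independent across stages. Their shocks may affect payoffs in general ways, but unlike a discount factor they do not persist, so a deviation reveals nothing about the deviator's future preferences. Monderer and Samet (1989) allow persistent information, and obtain approximate equilibria. Cavounidis et al.\ (2025) construct profiles that are equilibria for all high discount factors at once, which settles the case in which impatient types are absent. For persistent payoff or commitment types, results of folk theorem type with two players and one informed side are due to Cripps and Thomas (1997, 2003), Chan (2000) and P\k{e}ski (2008). P\k{e}ski (2014) allows several informed players, assuming an open set of belief-free equilibrium payoffs. In our setting the only belief-free outcome may be the repetition of the one-shot equilibrium (Example \ref{ex expost}). We know of no earlier minmax folk theorem in exact equilibrium that allows rare impatient types together with arbitrary correlated information about them.

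Last, we examine the assumptions. Examples adapted from the reputation literature show that the theorem is false if one player may be arbitrarily more patient than another, or if the Nash equilibrium cannot be improved upon.

\section{The Model}

Let $\Gamma=(N,(A_i)_{i\in N},(u_i)_{i\in N})$ be a finite game with $n\ge2$ players. Write $A=\prod_iA_i$, let $V$ be the convex hull of $u(A)$, and let $M\ge1$ bound all payoffs in absolute value. For vectors, $v\gg w$ means that $v_i>w_i$ for every $i$, and $\one_Z$ is the indicator vector of $Z\subseteq N$. Fix a Nash equilibrium $\sigma$ of $\Gamma$, possibly mixed, and put $e:=u(\sigma)$. We assume:
\begin{itemize}
\item[(A1)] $V$ has a non-empty interior in $\mathbb{R}^N$.
\item[(A2)] Some $v\in V$ satisfies $v\gg e$.
\item[(A3)] Each player $i$ has an action $d_i$ that is strictly dominated by a mixed action.
\end{itemize}
The Prisoner's Dilemma satisfies all three. Assumption (A3) holds in any game in which each player can waste an arbitrarily small amount of utility. By (A1) and (A2) we may fix a point $z\gg e$ in the interior of $V$.

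The pure minmax of player $i$ is $m_i:=\min_{a_{-i}}\max_{a_i}u_i(a_i,a_{-i})$. Let $p^i\in A$ attain it, with $p^i_i$ a best response to $p^i_{-i}$. Define
$$V^*:=\{v\in V\mid v_i>\min\{m_i,e_i\}\mbox{ for every }i\}.$$
This convex set contains every feasible $v\gg m$, and has $z$ in its interior.

A \emph{belief space} consists of:
\begin{itemize}
\item A finite set $\Omega$ of states of the world, with a common prior $P$ of full support.
\item For each player, a partition of $\Omega$, whose elements are his \emph{types}.
\item For each player $i$, a discount factor $\lambda_i:\Omega\to[0,1)$ that is constant on each of his types.
\end{itemize}
A state is drawn once, and each player learns his type. In each stage $t=1,2,\dots$ the players observe a public signal $\zeta_t$ and then play $\Gamma$. The signals are uniform on $[0,1]$, independent of each other and of the state. Actions are publicly observed. A \emph{strategy} $\eta_i$ assigns, measurably, a mixed action to each type and public history. The continuation payoff of player $i$ from stage $t$ is
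$$(1-\lambda_i(\omega))\sum_{s\ge t}\lambda_i(\omega)^{s-t}u_i(a^s),$$
where $0^0=1$. We denote by $\gamma_i(\eta\mid\omega)$ his expected payoff from stage 1, given that the state is $\omega$.

A \emph{sequential equilibrium} is a strategy profile together with a belief over $\Omega$ for every type at every public history. Every type must maximize his expected continuation payoff at every history. In addition, the profile and the beliefs must be a pointwise limit of completely mixed profiles and the beliefs derived from them by Bayes' rule.

For each $w\in V$ fix a lottery $a^w:[0,1]\to A$ with expected payoff $w$.
\begin{definition}
Play \emph{settles on $w$ after $T$ stages} if $a^t=a^w(\zeta_t)$ for every $t>T$.
\end{definition}
We call a stage \emph{idle} if all types play $\sigma$ in it, and the actions taken in it are ignored afterwards. No type can gain by deviating in an idle stage.

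\section{Main Result: A Folk Theorem}

\subsection{The Case of Commonly Known Patience}

We first recall that the usual equilibria work for all high discount factors simultaneously. The construction is that of Fudenberg and Maskin (1986), with rewards chosen as in Abreu, Dutta and Smith (1994). See Cavounidis et al.\ (2025) for a sharper statement.

\begin{lemma}
\label{agreement}
For every $w\in V^*$ there are $\lambda^w<1$ and a type-independent profile $\varphi^w$ that plays $a^w(\zeta_t)$ in every stage on its path, and from which a player with $\lambda_i\ge\lambda^w$ has no profitable deviation at any history. In every stage that is not idle, $\varphi^w$ prescribes a pure action profile, determined by past actions and the outcomes of finite public lotteries.
\end{lemma}

\noindent\textbf{Proof: }
Let $q^i$ minimize the $i$-th coordinate over $V$, and take $s>0$ with $z-s\one_{\{i\}}\in V$ for all $i$. Put
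$$w^i:=(1-\alpha)w+\alpha\big((1-\beta)q^i+\beta(z-s\one_{\{i\}})\big).$$
For small $\alpha,\beta>0$ we have $w^i\in V^*$, $w^i_i<w_i$, and $w^i_i<w^k_i$ for $k\ne i$. Choose $H$ such that $H(w^i_i-m_i)>2M$ for every $i$ with $m_i\le e_i$.

The profile starts with the lottery $a^w$. After a unilateral deviation by a player $i$ with $m_i\le e_i$, it plays $p^i$ for $H$ stages and then the lottery $a^{w^i}$ forever, subject to the same rule for further deviations. After a unilateral deviation by a player with $e_i<m_i$, all stages are idle. Simultaneous deviations are ignored.

It suffices to check one-stage deviations. During his own $H$ stages, player $i$ is best responding, and a deviation only postpones the payoff $w^i_i>m_i$. While $a^{w^i}$ is played, the choice of $H$ deters him if $\lambda_i$ is close to 1. In each of the finitely many other cases, conforming is strictly better than deviating in the limit $\lambda_i\to1$. $\Box$

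\subsection{The Incomplete Information Case}

Given $K\ge1$ and $\Delta>0$, call a type of player $i$ \emph{normal} if $\Delta\le1-\lambda_i\le K\Delta$. Let $E\subseteq\Omega$ be the event that all players are normal.

\begin{theorem}
\label{main}
Assume (A1)--(A3), and let $v\in V^*$ and $K\ge1$. There are $c$, $T$ and $\Delta_0>0$, depending only on $\Gamma$, $v$ and $K$, with the following property. For every $\Delta\in(0,\Delta_0]$ and every belief space there is a sequential equilibrium $\eta$ such that, with $\epsilon:=P(\Omega\setminus E)$,
\begin{enumerate}
\item play settles on $v$ after $T$ stages with probability at least $1-c\epsilon$;
\item $\sum_{\omega}P(\omega)\,|\gamma_i(\eta\mid\omega)-v_i|\le c(\epsilon+\Delta)$ for every player $i$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item For $K=1$, the belief space is a perturbation of the game with common discount factor $1-\Delta$ that is small in the ex ante sense of Kajii and Morris (1997). Since $c$ does not depend on $\Delta$, the limits $\epsilon\to0$ and $\Delta\to0$ may be taken in either order.
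\item A type that is not normal may be myopic, or much more patient than the normal types. A normal type may be certain that the others are not normal.
\item The equilibrium depends on the belief space. Example \ref{ex expost} shows that it cannot in general be chosen optimal state by state.
\end{enumerate}
\end{remark}

The proof has two parts. In Section \ref{sec protocol} we construct a finite tree, called a protocol, that satisfies a list of strict inequalities. This part involves no beliefs. In Section \ref{sec proof} we turn the protocol into an equilibrium on an arbitrary belief space. The number $K$ is fixed throughout.

\section{Constructing the Protocol}
\label{sec protocol}

\subsection{Preliminaries --- Sound Protocols}

A protocol is a rule for reading the public history. It does not restrict the players' actions. Its timing depends on $\Delta$ and on an integer $L$, both chosen later.

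\begin{definition}
A \emph{protocol} is a finite rooted tree in which each node $x$ carries a set $U(x)\subseteq N$ of \emph{uncertified} players and is of one of the following kinds.
\begin{itemize}
\item A \emph{Nash leaf}, with label $e$. All remaining stages are idle.
\item An \emph{agreement leaf}, with a label $w\in V^*$. The players are to follow $\varphi^w$. Such a leaf requires $U(x)=\emptyset$.
\item A \emph{question} to a non-empty set $Q\subseteq N$. It consists of one stage followed by $L$ idle stages. Player $i\in Q$ \emph{says yes} if he plays $d_i$ in the first stage, and \emph{says no} otherwise. There is one child for each set $Y\subseteq Q$ of players who say yes, and its uncertified set is $U(x)\setminus Y$. Each member of $Q$ has a prescribed answer, and these answers lead to the \emph{main child}.
\item A \emph{sanction} of a player $j$, with a weight $\rho\in(0,1]$. It lasts at most $B:=\lfloor\rho/(K\Delta)\rfloor$ stages. A player $i\ne j$ \emph{quits} if he does not play $p^j_i$. After the first stage in which somebody quits, play moves to the child $x_Z$, where $Z$ is the set of players who quit in that stage. If nobody quits for $B$ stages, it moves to the \emph{main child} $x_\emptyset$. The uncertified set does not change.
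\end{itemize}
A sanction may appear only as the child of a question to $N$ in which everybody says no, and it may not be a main child.

Each question is designated \emph{ordinary} or \emph{joint}. In a joint question all prescribed answers are yes, and all children except the main one are Nash leaves.
\end{definition}

A \emph{final question} is an ordinary question to one player in which the prescribed answer is yes and leads to an agreement leaf, while no leads to a Nash leaf. A path from a node to a leaf is \emph{regular} if every final question on it is answered yes. A path that is not regular therefore ends at a Nash leaf. A path is \emph{$i$-safe} if player $i$ says yes whenever he is asked. An $i$-safe path never enters a sanction.

Let $x$ be a node that is not a sanction. Its \emph{value} $\val(x)$ is the label of the leaf reached from $x$ through main children. Its \emph{floor} is the vector $\fl(x)$ given by
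$$\fl_i(x):=\min\{w_i\mid w\mbox{ labels the end of a regular $i$-safe path from }x\}.$$
If $x$ is a sanction of $j$ with weight $\rho$, we define only
$$\val_j(x):=\val_j(x_\emptyset)-\frac{\rho}{2K}\big(\val_j(x_\emptyset)-m_j\big).$$
The value, floor and uncertified set of a protocol are those of its root.

\begin{definition}
A protocol is \emph{sound} if the following conditions hold, all quantities in them being defined.
\begin{itemize}
\item[(Q)] At each ordinary question, the players asked can be ordered with the following property. Take any one of them, $i$, and any answers of the others in which those who precede $i$ answer as prescribed. Let $x^+$ be the child reached if $i$ answers as prescribed, and $x^-$ the child reached if he does not. Then $\fl_i(x^+)>\val_i(x^-)$.
\item[(J)] At each joint question, with main child $x^+$, every player $i$ who is asked has $\fl_i(x^+)>e_i$.
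\item[(S)] At each sanction of $j$ we have $\val_j(x_\emptyset)>m_j$, and for all $i\ne j$ and $Z\subseteq N\setminus\{i,j\}$,
$$\fl_i(x_Z)>\val_i(x_{Z\cup\{i\}})\quad\mbox{and}\quad\fl_i(x_Z)-2M\rho>\val_i(x_{\{i\}}).$$
\end{itemize}
\end{definition}

Soundness does not depend on $L$ or $\Delta$. In each comparison, conforming is evaluated by a floor and deviating by a value. This asymmetry is what will let us ignore the beliefs that the others would have held had a deviating type conformed.

\subsection{One Uncertified Player}

The next lemma constructs the ladder mentioned in the introduction. Player $j$ is made a sequence of slowly improving offers, and is sanctioned after each refusal. Any other player may veto the sanction in advance. A veto slightly improves the current offer to $j$, and slightly worsens it for the player who vetoes.

\begin{lemma}
\label{ladder}
Let $w$ be in the interior of $V^*$, let $j$ satisfy $w_j\le e_j$, and let $\kappa>0$. There is a sound protocol with uncertified set $\{j\}$ and value $w$, whose floor is at least $\min\{w_i,z_i\}-\kappa$ in every coordinate $i$.
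\end{lemma}

\noindent\textbf{Proof: }
Since $w\in V^*$ and $w_j\le e_j$, we have $m_j<w_j<z_j$. Decrease $\kappa$ so that every point within $4\kappa$ of the segment $[w,z]$, in the maximum norm, lies in $V^*$. Choose $\rho\in(0,1]$ with $2M\rho\le\kappa$, and then an integer $R$ such that
\begin{equation}
\label{step}
\frac{z_j-w_j}{R}<\min\Big\{\kappa,\ \frac{\rho}{2K}(w_j-m_j)\Big\}.
\end{equation}
Put $y^k:=w+\frac kR(z-w)$ for $k=0,\dots,R$. Call player $i$ \emph{high} if $w_i>z_i$.

We define subtrees $x(k,Z)$, for $Z\subseteq N\setminus\{j\}$, by backward induction on $k$. A separate copy is used wherever a subtree occurs. The node $x(R,Z)$ is a final question to $j$, whose agreement leaf has label $z-3\kappa\one_Z$. For $k<R$, the node $x(k,Z)$ is an ordinary question to $N$. The prescribed answer is yes for $j$ and no for the others. Let $Y$ be the set of players other than $j$ who say yes; these are the players who veto. The children are:
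\begin{center}
\begin{tabular}{c|c|c}
& $Y=\emptyset$ & $Y\ne\emptyset$\\ \hline
$j$ says yes & leaf $y^k-3\kappa\one_Z$ & leaf $y^k-3\kappa\one_Z-\kappa\one_Y+\kappa\one_{\{j\}}$\\ \hline
$j$ says no & sanction of $j$ & $x(k+1,\emptyset)$
\end{tabular}
\end{center}
The leaves in the table are agreement leaves. The sanction has weight $\rho$. Its child $x_{Z'}$ is $x(R,Z')$ if $Z'$ contains a high player, and $x(k+1,Z')$ otherwise. The root of the protocol is $x(0,\emptyset)$.

We claim that
\begin{equation}
\label{valfl}
\begin{aligned}
\val(x(k,Z))&=y^k-3\kappa\one_Z,\\
\fl_i(x(k,Z))&\ge\min\{y^k_i,z_i\}-\kappa\qquad\mbox{for }i\notin Z.
\end{aligned}
\end{equation}
The equality is immediate, and so is the inequality for $i=j$. For $i\ne j$, an $i$-safe path from $x(k,Z)$ continues only through nodes $x(k',\emptyset)$. If it is regular, it ends with a label whose $i$-th coordinate is at least $y^{k'}_i-\kappa$ for some $k'\ge k$, and $y^{k'}_i$ lies between $y^k_i$ and $z_i$. This proves (\ref{valfl}), and with it the statements about the value and the floor. It remains to check soundness.

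\emph{Condition (Q).} At $x(R,Z)$ it reads $z_j>e_j$. At $x(k,Z)$ with $k<R$, put $j$ first. If $Y\ne\emptyset$, his condition is $y^k_j+\kappa>y^{k+1}_j$. If $Y=\emptyset$, it is
$$y^k_j>y^{k+1}_j-\frac{\rho}{2K}(y^{k+1}_j-m_j).$$
Both follow from (\ref{step}), since $y^{k+1}_j\ge w_j$. For $i\ne j$ we may assume that $j$ says yes. Both answers of $i$ then lead to leaves, and no gives him $\kappa$ more than yes.

\emph{Condition (S).} Consider the sanction below a node of index $k$. We have $\val_j(x_\emptyset)=y^{k+1}_j>m_j$. Let $i\ne j$ and $Z'\subseteq N\setminus\{i,j\}$.

\noindent\textbf{Case 1:} $i$ is high. By (\ref{valfl}), $\fl_i(x_{Z'})\ge z_i-\kappa$, while $\val_i(x_{Z'\cup\{i\}})=\val_i(x_{\{i\}})=z_i-3\kappa$. Both inequalities follow from $2M\rho\le\kappa$.

\noindent\textbf{Case 2:} $i$ is not high. Then $y^k_i$ is non-decreasing in $k$, and $x_{Z'}$ and $x_{Z'\cup\{i\}}$ have the same index $k'\in\{k+1,R\}$. Hence
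$$\fl_i(x_{Z'})\ge y^{k'}_i-\kappa>y^{k'}_i-3\kappa=\val_i(x_{Z'\cup\{i\}}),$$
and $\fl_i(x_{Z'})-2M\rho\ge y^{k+1}_i-2\kappa>\val_i(x_{\{i\}})$. $\Box$

\subsection{Any Number of Uncertified Players}

\begin{proposition}
\label{protocol}
Let $U\subseteq N$, $w\in V^*$, and let $g\in\mathbb{R}^N$ satisfy $e\gg g$ and $w\gg g$. There is a sound protocol with uncertified set $U$, value $w$, and floor at least $g$.
\end{proposition}

\noindent\textbf{Proof: }
We use induction on $|U|$. For $U=\emptyset$, take an agreement leaf. Now fix $U\ne\emptyset$ and $g$ with $e\gg g$. Let $W:=\{w\in V^*\mid w\gg g\}$, and let $O$ be its interior. The set $O$ is convex and contains $z$. Call $w\in W$ \emph{attainable} if the required protocol exists for $U$, $w$ and $g$. Put
$$J(w):=\{j\in U\mid w_j\le e_j\}.$$

\noindent\textbf{Step 1:} \emph{A point $w\in W$ is attainable if $J(w)=\emptyset$, or if $w\in O$ and $|J(w)|=1$.}

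In the first case, put a joint question to $U$, whose main child is the agreement leaf $w$. In the second case let $J(w)=\{j\}$. Apply Lemma \ref{ladder} with $\kappa$ so small that $\min\{w_i,z_i\}-\kappa$ exceeds $g_i$ for every $i$, and exceeds $e_i$ for $i\in U\setminus\{j\}$. If $U=\{j\}$ we are done. Otherwise, make this protocol the main child of a joint question to $U\setminus\{j\}$. In both cases (J) holds, and the floor is at least $g$ because the other children are Nash leaves.

\medskip
\noindent\textbf{Step 2:} \emph{Let $w\in W$. If $w'$ is attainable and $w'_j<\min\{w_j,e_j\}$ for some $j\in U$, then $w$ is attainable.}

Obtain $g'$ from $g$ by raising the $j$-th coordinate to a number strictly between $w'_j$ and $\min\{w_j,e_j\}$. By induction there is a sound protocol with uncertified set $U\setminus\{j\}$, value $w$, and floor at least $g'$. Put an ordinary question to $j$. The prescribed answer, yes, leads to this protocol, and no leads to the protocol for $w'$. Condition (Q) holds because $g'_j>w'_j$, and both children have floors at least $g$.

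\medskip
\noindent\textbf{Step 3:} \emph{Every point of $O$ is attainable.}

Let $O'$ be the set of points of $O$ that have a neighborhood of attainable points. The set $\{w\in O\mid|J(w)|\le1\}$ is open, so by Step 1 it is contained in $O'$. In particular $z\in O'$.

Suppose that $w\in O'$ and $y\in O$ differ in one coordinate. We show that $y\in O'$. We may assume that $|J(y)|\ge2$. Then some $j\in J(y)$ has $y_j=w_j$. Since $w\in O'$, there is an attainable $w'$ with $w'_j<w_j=\min\{y_j,e_j\}$. This strict inequality persists when $y$ is moved slightly, so Step 2 gives $y\in O'$.

Any two points of a connected open set are joined by a finite chain of its points, in which consecutive points differ in one coordinate. Hence $O'=O$.

\medskip
\noindent\textbf{Step 4:} \emph{Every $w\in W$ is attainable.}

By Step 1 we may assume that there is $j\in J(w)$. Then $w_j>m_j=u_j(p^j)$. Moving slightly from $w$ towards $u(p^j)$ keeps us in $W$ and lowers the $j$-th coordinate. A further, sufficiently small, move towards $z$ gives $w'\in O$ with $w'_j<w_j\le e_j$. Steps 3 and 2 show that $w$ is attainable. $\Box$

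\section{Proof of Theorem \ref{main}}
\label{sec proof}

\subsection{The Constants}

By Proposition \ref{protocol} there is a sound protocol with uncertified set $N$ and value $v$. Fix it. Let $\theta>0$ be the smallest gap in its inequalities (Q), (J) and (S), and let $\lambda^0<1$ be the largest of the numbers $\lambda^w$ over its agreement leaves. Call a type \emph{patient} if his discount factor is at least $\lambda^0$, and \emph{impatient} otherwise.

By (A3) there are $b>0$ and mixed actions $\alpha_i$, which put no weight on $d_i$, such that $u_i(\alpha_i,a_{-i})\ge u_i(d_i,a_{-i})+b$ for all $i$ and $a_{-i}$. Choose $L$ with
\begin{equation}
\label{wait}
2M(\lambda^0)^{L+1}<(1-\lambda^0)b.
\end{equation}
Let $T$ be $L+1$ times the depth of the protocol, and put $\xi:=2MTK\Delta$. Choose $\Delta_0$ so small that for every $\Delta\le\Delta_0$ normal types are patient, $\xi<\theta/(4n)$, and
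\begin{equation}
\label{weight}
\frac{\rho}{2K}\le1-\lambda^B\le\rho
\end{equation}
for every sanction and every normal discount factor $\lambda$. The upper bound holds since $1-\lambda^B\le BK\Delta$. The lower bound holds for small $\Delta$ since $1-\lambda^B\ge1-(1-\Delta)^B$, which tends to $1-\exp(-\rho/K)>\rho/(2K)$. None of these choices involves the belief space.

Inserting one stage into a stream of payoffs changes its discounted value by at most $2M(1-\lambda)$. A path in the protocol contains at most $T$ stages that belong to questions or in which a player quits. \emph{We may therefore disregard these stages in computing the payoff of a normal type, with an error of at most $\xi$.}

\subsection{Constructing the Equilibrium}

Fix $\Delta\le\Delta_0$ and a belief space. A joint question is a coordination problem, which we resolve by publicly announcing types that are to say yes. A \emph{list} for a joint question to $Q$ is a family $F=(F_i)_{i\in Q}$, where $F_i$ is a union of normal types of player $i$. Put $F^*:=E\cap\bigcap_{i\in Q}F_i$. The list is \emph{admissible} for a non-negative measure $\mu$ on $\Omega$ if
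\begin{align}
\mu(F^*\cap\tau)&\ge\frac{\mu(\tau)}{2n}\quad\mbox{for all $i\in Q$ and all types $\tau\subseteq F_i$ of $i$},\label{adm1}\\
\mu(\Omega\setminus F^*)&\le2\mu(\Omega\setminus E).\label{adm2}
\end{align}
The following is a simple form of the critical path result of Kajii and Morris (1997).

\begin{lemma}
\label{list}
Every $\mu$ has an admissible list.
\end{lemma}

\noindent\textbf{Proof: }
Start with all normal types, so that $F^*=E$. As long as some type violates (\ref{adm1}), delete one such type. Deleting $\tau$ reduces $\mu(F^*)$ by less than $\mu(\tau)/(2n)$. The deleted types of any one player are disjoint and lie outside the final set $F^*$. For this set we therefore have $\mu(\Omega\setminus F^*)\le\mu(\Omega\setminus E)+\frac12\mu(\Omega\setminus F^*)$. $\Box$

\medskip
The relevant measure $\mu$ depends on earlier play, which depends in turn on the lists that are expected. We therefore let the public signal draw the list, with probabilities that are determined together with the strategies. This use of a lottery follows the idea of Simon and Zame (1990).

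The \emph{record} of a public history consists of its length, the actions taken in stages that are not idle, and the outcomes of the finite lotteries performed in joint questions and agreements. There are countably many records, and our strategies will depend on the history only through its record. For a record $h$, let $\Lambda_h$ be the set of states in which all players who are certified at $h$ are patient. Thus $E\subseteq\Lambda_h$. At an agreement leaf, $\Lambda_h$ is the set $\Lambda$ of states in which everybody is patient.

We temporarily impose three restrictions on a type $\tau$ of player $i$ at a record $h$:
\begin{itemize}
\item[(R1)] If he is asked a question and is impatient, he says no.
\item[(R2)] At an agreement leaf $w$, if $\tau\cap\Lambda\ne\emptyset$, he follows $\varphi^w$.
\item[(R3)] If he is asked a joint question with list $F$, and $\tau\subseteq F_i$, he says yes.
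\end{itemize}
Actions that obey the restrictions are \emph{permitted}. There always is one.

\begin{proposition}
\label{existence}
There are lotteries over lists and a sequential equilibrium of the unrestricted game that obeys (R1)--(R3), such that:
\begin{enumerate}
\item In every state of $E$ and at every record, final questions are answered yes.
\item For each joint question, the probability that it is reached and somebody says no is at most $2\epsilon$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof: }
We first find an equilibrium of the restricted game, and then show that the restrictions do not bind.

\medskip
\noindent\textbf{Step 1: A perturbed game.}
Fix a small $\nu>0$. The unknowns are of two kinds. For each type $\tau$, and each record $h$ at which the actions of a non-idle stage are to be chosen, there is a distribution $\pi(\tau,h)$ over permitted actions. For each record $h$ at which a joint question begins, there is a distribution $\ell(h)$ over lists.

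Given $\pi$, each type plays each action with a basic probability $\nu$, except that an action forbidden by (R1) has basic probability $\exp(-1/\nu)$. He distributes the remaining probability according to $\pi(\tau,h)$. Let $\mu_h(\omega)>0$ be $P(\omega)$ times the product of the probabilities, in state $\omega$, of the actions recorded in $h$. The probabilities of public lotteries are left out, since they do not depend on $\omega$. The belief of $\tau$ at $h$ is $\mu_h(\cdot\mid\tau)$.

Consider the correspondence that replaces $\pi(\tau,h)$ by any distribution over the permitted actions that are best for $\tau$ at $h$, given this belief and all other behavior, and replaces $\ell(h)$ by any distribution over the lists admissible for $\mu_h$. Its domain is a countable product of simplices. Its values are convex, and non-empty by Lemma \ref{list}. Beliefs and discounted payoffs are continuous in the product topology, and admissibility is a closed condition, so its graph is closed. By the theorem of Glicksberg (1952) it has a fixed point.

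\medskip
\noindent\textbf{Step 2: The limit.}
Let $\nu\to0$ along a sequence on which the fixed points and all the beliefs converge. Let $\eta$ be the limit profile, with $\sigma$ played in idle stages. Perform each limit lottery $\ell(h)$ by dividing $[0,1]$ into intervals, one for each list of positive probability. The beliefs are consistent with $\eta$: the perturbed profiles become completely mixed if we add type-independent trembles in idle stages, and these do not affect beliefs. The limit has three properties.

(a) At every record, every type's strategy is optimal among strategies that use only permitted actions. Indeed, by continuity no permitted one-stage deviation is profitable. Since beliefs are consistent, neither is a permitted deviation in finitely many stages (Hendon, Jacobsen and Sloth, 1996), and discounting extends this to all permitted deviations.

(b) If $\tau\cap\Lambda_h\ne\emptyset$, then $\tau$ assigns probability 1 to $\Lambda_h$ at $h$. Indeed, in a state of $\Lambda_h$ no action in $h$ is forbidden by (R1), so $\mu_h(\omega)\ge P(\omega)\nu^{nt}$, where $t$ is the length of $h$. In any other state some action in $h$ is forbidden by (R1), so $\mu_h(\omega)\le\exp(-1/\nu)$.

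(c) A list $F$ that has positive probability under $\ell(h)$ is admissible for all small $\nu$ in the sequence. Hence each type $\tau\subseteq F_i$ assigns probability at least $1/(2n)$ to $F^*$, and (\ref{adm2}) holds for the limit of $\mu_h$.

\medskip
\noindent\textbf{Step 3: The two assertions.}
Consider a final question to $j$, with agreement leaf $w$, and a type of $j$ that meets $E$. He is normal and all other players are certified, so by (b) he is certain of $\Lambda$. By (R2), saying yes gives him at least $w_j-\xi\ge e_j+\theta-\xi$. Saying no gives him at most $e_j+\xi$. By (a) he says yes.

At a joint question, by (R3), everybody says yes in the states of $F^*$. Multiply (\ref{adm2}) by the probabilities of the public lotteries, and sum over the lists and over the records at which this question begins. This gives the bound $2\epsilon$.

\medskip
\noindent\textbf{Step 4: The restrictions do not bind.}
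By the one-stage deviation principle, it suffices to show that no forbidden action is a profitable one-stage deviation.
\begin{itemize}
\item (R1). An impatient type who plays $\alpha_i$ instead of $d_i$ gains at least $(1-\lambda^0)b$ in the current stage. The next $L$ stages are idle in either case, and afterwards he loses at most $2M(\lambda^0)^{L+1}$. By (\ref{wait}), $d_i$ is worse than some permitted action.
\item (R2). A type that meets $\Lambda$ is patient, and by (b) he is certain of $\Lambda$. In those states all players follow $\varphi^w$ after every continuation. By Lemma \ref{agreement} he cannot gain by deviating.
\item (R3). Let $\tau\subseteq F_i$. Saying no gives him at most $e_i+\xi$. Suppose that he says yes now and whenever he is asked, and follows any agreement. This strategy is permitted, and the resulting path is $i$-safe, so it contains no sanction. By (c), $\tau$ meets $E$, so by (b) he is certain of $\Lambda_h$. In such states, by (R1), an agreement leaf can be reached only if the state is in $\Lambda$, and then the agreement is followed. His payoff is therefore within $\xi$ of the $i$-th coordinate of the label reached.

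This coordinate is always at least $e_i$: either the leaf is a Nash leaf, or the path is a regular one through the main child, and (J) applies. In the states of $F^*$ the second alternative holds, by (R3) and Step 3, and the coordinate is at least $e_i+\theta$. By (c) the strategy yields at least
$$e_i+\frac{\theta}{2n}-\xi>e_i+\xi.$$
By (a), following $\eta_i$ yields at least as much. $\Box$
\end{itemize}

\subsection{The Probability of Leaving the Main Path}

Let $\Pr$ be the distribution of the state and the play under the equilibrium of Proposition \ref{existence}. For a node $x$, let $q(x)$ be the probability that play reaches $x$ and then moves to a child other than the main one. For a leaf, $q(x)=0$.

\begin{proposition}
\label{rare}
For each node $x$ there is a constant $c_x$, depending only on $\Gamma$ and the protocol, such that $q(x)\le c_x\epsilon$.
\end{proposition}

\noindent\textbf{Proof: }
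Say that player $i$ \emph{plays safe} if he says yes whenever he is asked and follows any agreement. Suppose that he plays safe from a node $y$ that is not a sanction, and the others follow $\eta$. By Proposition \ref{existence}(1) and (R2), in every state of $E$ the path is regular and $i$-safe, and any agreement is followed. Disregarding the stages spent in questions, he gets at least $\fl_i(y)$. This holds at every record, whatever the others believe there.

We use backward induction on the tree. Joint questions are covered by Proposition \ref{existence}(2). Let $x$ be an ordinary question or a sanction. Let $\mathcal{B}$ be the event that the state is not in $E$, or that play moves to a non-main child at some proper descendant of $x$. By induction,
$$\Pr(\mathcal{B})\le\Big(1+\sum_{y}c_y\Big)\epsilon,$$
where the sum is over the proper descendants of $x$.

\medskip
\noindent\textbf{Case 1:} $x$ is an ordinary question.

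Let $\mathcal{D}_i$ be the event that $x$ is reached and player $i$ does not answer as prescribed. Treat the players in the order given by (Q), and let $\mathcal{B}_i$ be the union of $\mathcal{B}$ and the events $\mathcal{D}_k$ of the players $k$ who precede $i$.

On $\mathcal{D}_i$ define two random variables, both continuation payoffs of $i$ from the stage of his answer. The variable $G$ is his expected payoff given the state and the play until a leaf is reached. The variable $G'$ is the expected payoff he would have obtained by answering as prescribed and then playing safe, given the state, the record, and the other players' actions in that stage.

For every type, record and action of $i$ that occur with positive probability, the action is optimal. Since the moves in a stage are simultaneous, the conditional expectation of $G-G'$ given these three is non-negative. Summing with respect to the common prior gives
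\begin{equation}
\label{revealed}
\mathbb{E}\big[(G-G')\one_{\mathcal{D}_i}\big]\ge0.
\end{equation}

Now consider the event $\mathcal{D}_i\setminus\mathcal{B}_i$, and let $x^+$ and $x^-$ be as in (Q), for the realized answers of the others. The state is in $E$, so $G'\ge\fl_i(x^+)-\xi$. Play proceeds from $x^-$ through main children, so $G\le\val_i(x^-)+\xi$. If $x^-$ is a sanction, it is a sanction of $i$, and this bound holds for the following reason: player $i$ gets at most $m_i$ in each of its $B$ stages, these stages have weight at least $\rho/(2K)$ by (\ref{weight}), and $m_i$ is less than his value at the main child.

By (Q), it follows that $G-G'\le-\theta+2\xi\le-\theta/2$ on $\mathcal{D}_i\setminus\mathcal{B}_i$. On the rest of $\mathcal{D}_i$ we have $G-G'\le2M$. Hence (\ref{revealed}) gives
\begin{equation}
\label{mass}
\Pr(\mathcal{D}_i)\le\Big(1+\frac{4M}{\theta}\Big)\Pr(\mathcal{B}_i).
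\end{equation}
Applying (\ref{mass}) to the players in turn, we bound $q(x)\le\sum_i\Pr(\mathcal{D}_i)$ by a constant times $\epsilon$.

\medskip
\noindent\textbf{Case 2:} $x$ is a sanction of $j$.

For $i\ne j$, let $\mathcal{D}_i$ be the event that $x$ is reached and $i$ quits it. Define $G$ and $G'$ as before, from the stage in which he quits. The alternative that defines $G'$ is now to play $p^j_i$ until the sanction ends, and then to play safe. A player quits a sanction at most once, so summing over types, records and actions again gives (\ref{revealed}).

On $\mathcal{D}_i\setminus\mathcal{B}$, let $Z$ be the set of other players who quit in the same stage. Then $G\le\val_i(x_{Z\cup\{i\}})+\xi$. If $Z\ne\emptyset$, the sanction would have ended anyway, and $G'\ge\fl_i(x_Z)-\xi$. If $Z=\emptyset$, it would have lasted at most $B$ further stages, whose weight is at most $\rho$ by (\ref{weight}), so
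$$G'\ge\min_{Z'\subseteq N\setminus\{i,j\}}\fl_i(x_{Z'})-2M\rho-\xi.$$
In both cases (S) gives $G-G'\le-\theta/2$. Thus (\ref{mass}) holds with $\mathcal{B}$ in place of $\mathcal{B}_i$, and we conclude as before. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}: }
Put $c':=\sum_xc_x$. With probability at least $1-c'\epsilon$, play follows main children from the root and reaches the agreement leaf $v$ within $T$ stages. All players have then said yes, so by (R1) the state is in $\Lambda$, and by (R2) they follow $\varphi^v$. This proves the first part.

Given a state in $E$ and this path, each player's expected payoff is within $\xi$ of $v_i$. In any other case it is within $2M$ of $v_i$. Therefore
$$\sum_\omega P(\omega)\,|\gamma_i(\eta\mid\omega)-v_i|\le2MTK\Delta+2M(1+c')\epsilon,$$
and both parts hold with $c:=2M\max\{TK,1+c'\}$. $\Box$

\section{Examples}

All the examples use the same belief space, with two states. Player 1 knows the state. With probability $\epsilon\in(0,1)$ he is myopic, $\lambda_1=0$, and otherwise $\lambda_1=\lambda$. Player 2 has a single type, with discount factor $\lambda_2$. In each stage game $D$ is strictly dominant for both players, so the myopic type plays $D$ at every history.

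In Examples \ref{ex expost} and \ref{ex ratio} the stage game is the Prisoner's Dilemma, with an additional action by which player 2 can punish:
\begin{center}
\begin{tabular}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$D$}&\multicolumn{1}{c}{$C$}&\multicolumn{1}{c}{$X$}\\ \cline{2-4}
$D$ & $1,1$ & $4,0$ & $0,0$\\ \cline{2-4}
$C$ & $0,4$ & $3,3$ & $-1,0$\\ \cline{2-4}
\end{tabular}
\end{center}
Assumptions (A1)--(A3) hold, $e=(1,1)$ and $m=(0,1)$. Theorem \ref{main} applies, for instance, to $v=(1/2,5/2)$, which gives player 1 less than he would get if he were known to be myopic.

The first example shows that the theorem cannot be proved with equilibria that are independent of beliefs.

\begin{example}
\label{ex expost}
Suppose that a profile is an ex post equilibrium, that is, subgame perfect in each state separately. The myopic type always plays $D$, so player 2 must play $D$ at every history. The other type of player 1 then does the same. Thus the only ex post equilibrium payoff is $(1,1)$, for all $\epsilon$, $\lambda$ and $\lambda_2$.

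Note also that settling on $(1/2,5/2)$ requires player 1 to play $C$. In any sequential equilibrium this fails with probability at least $\epsilon$, so the order of the bound in Theorem \ref{main}(1) cannot be improved.
\end{example}

The second example shows that $E$ cannot be replaced by the event that all discount factors exceed a threshold. The argument is the reputation argument of Schmidt (1993), with the myopic type in the role of the commitment type.

\begin{example}
\label{ex ratio}
Fix $\epsilon$, $\lambda_2$ and an integer $H\ge1$ with $3\lambda_2^H\le(1-\lambda_2)/2$. Take a sequential equilibrium, and a history at which player 1 has played only $D$. Suppose that player 2 uses an action other than $D$ there. Let $r$ be the probability he then assigns to player 1 playing $C$ in one of the $H$ stages that begin with the current one. His payoff is at most $\lambda_2+3\lambda_2^H+4r$, and he can guarantee 1. Hence $r\ge(1-\lambda_2)/8$.

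Now let player 1 always play $D$. Along the resulting play, let $g_t$ be the probability, averaged over both types, that his equilibrium strategy would have chosen $D$ in all stages before $t$. The sequence $g_t$ is non-increasing and lies in $[\epsilon,1]$. Given a history at stage $t$ and an action of player 2 other than $D$, the expectation of $g_t-g_{t+H}$ is $rg_t\ge\epsilon(1-\lambda_2)/8$. Since $\sum_t(g_t-g_{t+H})\le H$, the expected number of stages in which player 2 does not play $D$ is at most $8H/(\epsilon(1-\lambda_2))$. So the equilibrium payoff of the non-myopic type is at least
$$1-(1-\lambda)\frac{8H}{\epsilon(1-\lambda_2)}.$$
This tends to 1 as $\lambda\to1$, however small $\epsilon$ and $1-\lambda_2$ are. The payoff $(1/2,5/2)$ is then out of reach.
\end{example}

The last example shows that (A2) cannot be omitted. It adapts the argument of Chan (2000) for games with a strictly dominant action.

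\begin{example}
\label{ex pareto}
Consider the game
\begin{center}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$D$}&\multicolumn{1}{c}{$C$}\\ \cline{2-3}
$D$ & $3,2$ & $1,1$\\ \cline{2-3}
$C$ & $2,1$ & $0,0$\\ \cline{2-3}
\end{tabular}
\end{center}
It satisfies (A1) and (A3). Here $m=(1,1)$ and $V^*$ has a non-empty interior, so the folk theorem holds under complete information. We show that for all $\epsilon$, $\lambda$ and $\lambda_2$, every sequential equilibrium yields $(D,D)$ in every stage.

Consider only histories at which player 1 has played only $D$. Along them, the posterior $r(h)\ge\epsilon$ of the myopic type is non-decreasing. Call such a history bad if some type of either player plays $C$ there with positive probability. Suppose that bad histories exist, and let $r^*$ be the supremum of their posteriors. Fix $0<s<(1-\lambda_2)^2$ and a bad history $h$ with $r(h)>(1-s)r^*$.

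At $h$ and at each of its extensions, player 2 assigns probability at most $s$ to player 1 playing $C$. Otherwise the posterior after $D$ would exceed $r^*$. Playing $D$ would then give player 1 more than $C$ in the current stage, and his maximal payoff in all later stages, so neither type would play $C$, a contradiction.

It follows that at each of these histories player 2 gets at least $2-s/(1-\lambda_2)$ by always playing $D$. By playing $C$ he gets at most $2-(1-\lambda_2)$, which is less. So he plays $D$ at all of them. Player 1 then gets 3 by always playing $D$, and less by playing $C$. Hence $h$ is not bad, a contradiction.
\end{example}

\section{Generalizations}

For payoffs above the Nash equilibrium no sanctions are needed, and the bound on relative patience can be removed. What remains is essentially an application of the critical path result.

\begin{proposition}
Assume (A1)--(A3), and let $v\in V$ satisfy $v\gg e$. There are $\bar\lambda<1$ and $T$ such that every belief space has a sequential equilibrium in which play settles on $v$ after $T$ stages with probability at least $1-2P(\min_i\lambda_i<\bar\lambda)$.
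\end{proposition}

\noindent\textbf{Proof: }
Use the protocol that consists of one joint question to $N$, whose main child is the agreement leaf $v$. The inequality $1-\lambda_i\ge\Delta$ was used only in (\ref{weight}), which concerns sanctions. The proof of Proposition \ref{existence} therefore applies when a type is called normal if $\lambda_i\ge\bar\lambda:=1-K\Delta_0$. Its second assertion gives the bound. $\Box$

\medskip
We have not determined whether Theorem \ref{main} remains true without (A3), or with mixed minmax levels in place of pure ones. Our proof uses (A3) to make patience verifiable regardless of beliefs, and pure minmax actions to make quitting a sanction observable.

\end{document}
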